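# ON THE ERROR OF LEARNING WHEN THE INPUTS SWITCH AMONG FINITELY MANY NEARBY LAWS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

A classical way of learning an unknown function $f$ is to fit a linear combination of given functions $\varphi_1,\dots,\varphi_N$ by stochastic approximation, that is, by the LMS algorithm. K. Tanaka [16] studied this algorithm for dependent inputs. He did not require $f$ to lie in the span of the $\varphi_i$, so the best coefficient vector depends on the conditional law of the next input. Building on V. Dupač [6], he proved that the algorithm follows this conditional optimum if its increments $\Theta^{(n)}$ and the gains $\gamma_n$ satisfy

$$\|\Theta^{(n)}\|^2\le\gamma_{n+1}M_n,\qquad \sum M_n<\infty. \tag{1.1}$$

Condition (1.1) excludes the simplest lasting dependence, in which the past decides from which of two laws the next input is drawn, and two laws with different optima keep recurring. One expects little harm if the laws are close. Suppose that there are $M$ laws, and that on the span of $f,\varphi_1,\dots,\varphi_N$ their second moments agree with those of a law $\mu$ within a factor $1\pm\delta$. Then every conditional optimum has $\mu$-mean square error at most $(1-\delta^2)^{-1}$ times the least possible. We ask whether the *learned* function obeys a similar bound, independent of $N$.

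It does not, even for two arbitrarily close laws, but a very large $N$ is needed to break the bound. Let $R(N,M,\delta)$ be the worst ratio of the upper limit of the error to the least possible error, under the moment and gain conditions of Section 3. We prove that there are absolute positive constants $c_1,c_2,c_3,\delta_0$ such that, for $0<\delta\le\delta_0$, $M\ge2$ and $N\ge1$,

$$\tfrac12\exp\Big(c_1N\delta^2e^{-\pi^2/(\delta\sqrt M)}\Big)\ \le\ R(N,M,\delta)\ \le\ \tfrac43\exp\Big(c_2N\delta^2e^{-c_3/(\delta\sqrt M)}\Big). \tag{1.2}$$

Thus the worst error grows exponentially with $N$. For a fixed number of laws, the rate of growth is positive but smaller than every power of $\delta$. It reaches the order $\delta^2$ only when $M$ is of order $\delta^{-2}$.

The upper bound allows the choice of law to depend on the past in any way. In it, $N$ may be replaced by $1+\log_2\rho$, where $\rho$ is the condition number of the Gram matrix of the $\varphi_i$. The lower bound uses noiseless outputs, independent Gaussian inputs, and functions $\varphi_i$ of very different sizes. It also holds for laws whose densities with respect to $\mu$ lie within $1\pm3\delta$.

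Later tracking theory, such as [9], bounds the error through the variation of the parameter. The worst-case theorems of [4] and [10] need no such restriction, but they bound cumulative errors, which do not detect the effect studied here. The closest setting is that of Ge and Tibshirani [7]. They bound constant-gain iterates without restricting the increments of the conditional optimum, with constants depending on the extreme eigenvalues. The loss caused by a single change of input law is studied in [1] and, in the uniform norm, in [17]. Divergence of momentum methods under changing input laws is shown in [2]. We know of no earlier estimate that describes the dependence on the number of laws.

Our main tool is the theorem of Matsaev, Gohberg and Krein on triangular truncation [8]. This truncation also governs the perturbation of Cholesky factors [5] and the worst case of the Gauss–Seidel method [14]. The idea of measuring a trajectory by an operator ideal norm is taken from Kalton and Weis [11].

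Section 2 collects the known results that we use, and Section 3 defines the model. The upper bound is proved in Section 4 and the lower bound in Section 5.

## § 2. Preliminaries.

Throughout, $q\ge2$ and $p=q/(q-1)$. Let $H$ be a finite-dimensional Hilbert space, complexified when necessary, and let $\Omega$ be a measure space. For $g\in L^2(\Omega;H)$ put

$$|g|_p=\Big(\operatorname{tr}\Big(\int_\Omega gg^*\Big)^{p/2}\Big)^{1/p}, \tag{2.1}$$

and define $|g|_q$ likewise. This is the Schatten norm $\|G\|_p$ of the operator $G:h\mapsto\int gh$ from $L^2(\Omega)$ to $H$. Hence it is a norm, it is not increased by scalar multipliers of modulus at most one, and

$$\Big|\int_\Omega\langle g,k\rangle\Big|\le|g|_p\,|k|_q. \tag{2.2}$$

On non-negative matrices, $S\mapsto\operatorname{tr}S^{p/2}$ is increasing, concave and subadditive; for the last property see [12]. We also quote three results.

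LEMMA 1 (Robbins and Siegmund [15]). *Let $V_n,Y_n\ge0$ be adapted, and let $a_n,b_n\ge0$ be summable constants. If $E[V_{n+1}|\mathcal F_n]\le(1+a_n)V_n-Y_n+b_n$, then almost surely $V_n$ converges and $\sum Y_n<\infty$.*

LEMMA 2 ([8], Chapter III). *There is an absolute constant $c$ with the following property. Let $G$ be an operator of finite rank between Hilbert spaces. Let $(P_i)$ and $(Q_j)$ be finite families of mutually orthogonal projections on its target space and on its domain, respectively. Then*

$$\Big\|\sum_{i\ge j}P_iGQ_j\Big\|_p\le cq\|G\|_p .$$

This is the usual statement for one family of projections, applied to $P_i\oplus Q_i$.

LEMMA 3 (von Neumann [13]). *Let $S$ be a matrix with $\|S\|\le1$ whose eigenvalues lie in the open unit disc. If $F$ is bounded and holomorphic in that disc, then $\|F(S)\|\le\sup|F|$.*

## § 3. The formulation of the problem.

We observe inputs and outputs $(x^n,y^n)$ adapted to a filtration $(\mathcal F_n)$. We fix a column $\varphi=(\varphi_1,\dots,\varphi_N)'$ of real functions on the input space. The row vectors $C^{(n)}$ are defined by $C^{(0)}=0$ and

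$$C^{(n+1)}=C^{(n)}+\gamma_{n+1}\big(y^{n+1}-C^{(n)}\varphi(x^{n+1})\big)\varphi(x^{n+1})'. \tag{3.1}$$

Let $\mu,\mu_1,\dots,\mu_M$ be probability laws on the input space, and let $0<\delta<1$. Our conditions are as follows.

(A1) The functions $f,\varphi_1,\dots,\varphi_N$ are linearly independent in $L^2(\mu)$ and belong to every $L^4(\mu_m)$. Every $h$ in their span $H$ satisfies

$$\Big|\int h^2d\mu_m-\int h^2d\mu\Big|\le\delta\int h^2d\mu,\qquad m=1,\dots,M. \tag{3.2}$$

(A2) The law of $x^{n+1}$ given $\mathcal F_n$ is $\sum_m\sigma_m^{(n)}\mu_m$, where $\sigma^{(n)}$ is any $\mathcal F_n$-measurable probability vector.

(A3) We have $y^n=f^{(n)}(x^n)+\varepsilon^n$, where $f^{(n)}\to f$ in every $L^4(\mu_m)$. Given $\mathcal F_{n-1}$ and $x^n$, the noise $\varepsilon^n$ has mean zero and variance bounded by a constant.

(A4) The gains are positive constants with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

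Put $J(C)=\int(f-C\varphi)^2d\mu$ and $J_*=\min J>0$. For given gains, $R(N,M,\delta)$ is the least $R$ such that $\limsup J(C^{(n)})\le RJ_*$ almost surely in every such model with at most $N$ functions and at most $M$ laws.

We give $H$ the inner product of $L^2(\mu)$ and define symmetric operators on it by

$$\Lambda h=\sum_i\langle h,\varphi_i\rangle\varphi_i,\qquad \langle(I+B_m)h,k\rangle=\int hk\,d\mu_m .$$

By (3.2), $\|B_m\|\le\delta$. The kernel of $\Lambda$ is spanned by the best residual $r_*$, and $\|r_*\|^2=J_*$. Every residual $r=f-C\varphi$ has the form $r_*+g$ with $g$ in the range of $\Lambda$.

If $r$ is optimal for a mixture of the $\mu_m$, then $\langle(I+B)r,g\rangle=0$ for some $B$ with $\|B\|\le\delta$. Hence $\|g\|\le\delta\|r\|$ and $\|r\|^2\le J_*/(1-\delta^2)$. This classical Kantorovich bound is the one mentioned in Section 1.

The positive eigenvalues of $\Lambda$ are those of the Gram matrix $\int\varphi\varphi'd\mu$. Let $\lambda_{\min}$ be the least of them and $\rho\lambda_{\min}$ the greatest. We call the intervals $[2^j\lambda_{\min},2^{j+1}\lambda_{\min})$, $j\ge0$, *octaves*, and denote by $\nu$ the number of octaves containing an eigenvalue. Thus

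$$\nu\le\min(N,\ 1+\log_2\rho). \tag{3.3}$$

## § 4. The upper bound for the error.

We first pass to a differential equation in the standard way (compare [3]). Put $t_n=\gamma_1+\dots+\gamma_n$. Let $\bar r(t)$ interpolate linearly the values $f-C^{(n)}\varphi$ at the times $t_n$, and let $\bar\sigma=\sigma^{(n)}$ on $[t_n,t_{n+1})$.

LEMMA 4. *Under* (A1)–(A4), *the following holds almost surely. Every sequence $T_k\to\infty$ has a subsequence along which $\bar r(T_k+\cdot)\to r$ locally uniformly and $\bar\sigma(T_k+\cdot)\to\sigma$ weakly in $L^2_{\rm loc}$. The limit $r$ is bounded on $\mathbb R$, its component in $\ker\Lambda$ is $r_*$, and*

$$\dot r=-\Lambda\Big(I+\sum_m\sigma_m(t)B_m\Big)r \tag{4.1}$$

*almost everywhere, where $\sigma(t)$ is a probability vector.*

PROOF. Let $A_n$ and $b_n$ be the conditional expectations, given $\mathcal F_n$, of $\varphi\varphi'$ and $f^{(n+1)}\varphi'$ at $x^{n+1}$. They are bounded by constants, and $A_n\ge k_0I$ with $k_0=(1-\delta)\lambda_{\min}$. Define $D^{(0)}=0$ and

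$$D^{(n+1)}=D^{(n)}+\gamma_{n+1}(b_n-D^{(n)}A_n).$$

For large $n$ we have $\|I-\gamma_{n+1}A_n\|\le1-k_0\gamma_{n+1}$, so $D^{(n)}$ is bounded by a constant.

The conditional variance of the increment in (3.1) is $O(\gamma_{n+1}^2(1+\|C^{(n)}\|^2))$. Hence $V_n=\|C^{(n)}-D^{(n)}\|^2$ satisfies, for a constant $K$,

$$E[V_{n+1}|\mathcal F_n]\le(1+K\gamma_{n+1}^2)V_n-2k_0\gamma_{n+1}V_n+K\gamma_{n+1}^2 .$$

Lemma 1 and (A4) give $V_n\to0$ almost surely.

It remains to consider the bounded sequence $r_n=f-D^{(n)}\varphi$. Since $f^{(n)}\to f$,

$$r_{n+1}=r_n-\gamma_{n+1}\Big\{\Lambda\Big(I+\sum_m\sigma^{(n)}_mB_m\Big)r_n+o(1)\Big\}.$$

Its interpolation is bounded and Lipschitz. The Arzelà–Ascoli theorem and weak compactness give the subsequence. We may pass to the limit in the integrated equation, because one factor converges uniformly and the other weakly. ∎

LEMMA 5. *Let $g\in L^2(\Omega;H)$.*

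(i) *Let $a(\omega,\lambda)$ be measurable. Suppose that for each $\omega$ the supremum of $|a(\omega,\cdot)|$ on $[0,\infty)$ plus its total variation is at most $V$. Then $|a(\cdot,\Lambda)g|_p\le4cqV|g|_p$.*

(ii) *If $\sigma(\omega)$ is a measurable probability vector, then $|\sum_m\sigma_mB_mg|_p\le\delta M^{1/2-1/q}|g|_p$.*

PROOF. (i) By the Jordan decomposition of the real and imaginary parts, it suffices to obtain the constant $cqV$ when $a$ is non-decreasing in $\lambda$ and $0\le a\le V$. Then $a=\int_0^V1_{\{a>t\}}dt$.

Let $P_i$ be the eigenprojections of $\Lambda$, in increasing order of the eigenvalues $\lambda_i$. For fixed $t$, let $Q_j$ be multiplication by the indicator of those $\omega$ for which $j$ is the first index with $a(\omega,\lambda_j)>t$. The operator belonging to $1_{\{a>t\}}(\cdot,\Lambda)g$ is $\sum_{i\ge j}P_iGQ_j$. Apply Lemma 2 and integrate in $t$.

(ii) Put $u=\sum\sigma_mB_mg$ and $S_m=\int\sigma_mgg^*$. Jensen's inequality gives $\int uu^*\le\sum B_mS_mB_m$. By subadditivity and then concavity,

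$$|u|_p^p\le\delta^p\sum_m\operatorname{tr}S_m^{p/2}\le\delta^pM^{1-p/2}\operatorname{tr}\Big(\sum_mS_m\Big)^{p/2}=\delta^pM^{1-p/2}|g|_p^p .$$

Since $1/p-1/2=1/2-1/q$, the assertion follows. ∎

The next lemma is the main step. It shows that a limited number of octaves cannot carry much of the error unless the lower part of the spectrum does too.

LEMMA 6. *There is an absolute constant $c_0\ge1$ with the following property. Let $\ell\ge1$ be an integer, and suppose that*

$$\eta:=c_0\,q\,\delta\sqrt M\,(\ell/M)^{1/q}<1. \tag{4.2}$$

*Let $r$ be a bounded solution of* (4.1) *on $(-\infty,0]$. For $b>0$ put $y=1_{[0,b)}(\Lambda)r(0)$. Let $w$ be the spectral component of $r(0)$ belonging to at most $\ell$ octaves contained in $(0,b)$. Then $\|w\|\le\eta\|y\|$.*

PROOF. For $s\ge0$ put $z(s)=r(-s)$ and $u(s)=-\sum\sigma_m(-s)B_mz(s)$, so that $dz/ds=\Lambda(z-u)$. Since $z$ is bounded, every spectral projection $Q$ on positive eigenvalues satisfies

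$$Qz(s)=\int_s^\infty\Lambda e^{-(s'-s)\Lambda}Qu(s')\,ds'. \tag{4.3}$$

Choose finitely many rates $\beta_j\in(0,b]$ and probabilities $\pi_j$. To a bounded function $g$ on $[0,\infty)$ attach the function

$$g_{\pi,\beta}(j,s)=(\pi_j\beta_j)^{1/2}e^{-\beta_js/2}g(s)1_{\{s>0\}}$$

on the disjoint union of the lines $\{j\}\times\mathbb R$. Let $[g]$ be the supremum of $|g_{\pi,\beta}|_p$ over all these choices. It is finite because $H$ has finite dimension. For the constant function $y$ we have $[y]=\|y\|$. Lemma 5 (ii) gives

$$[u]\le\delta M^{1/2-1/q}[z]. \tag{4.4}$$

*Step 1. We show that $[z]\le c'q(\|y\|+[u])$ with an absolute constant $c'$.*

On the line with rate $\beta$, put $P=1_{[0,\beta/4)}(\Lambda)$ and $Q=I-P$. Let $Z,U,Y$ be the Fourier transforms of $z,u,y$ multiplied by $e^{-\beta s/2}1_{\{s>0\}}$. With $\zeta=\beta/2+i\xi$, we have $(\zeta-\Lambda)Z=z(0)-\Lambda U$ and $Y=y/\zeta$. Since $Pz(0)=Py$,

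$$PZ=P\frac{\zeta}{\zeta-\Lambda}Y-P\frac{\Lambda}{\zeta-\Lambda}U. \tag{4.5}$$

For the other part we use the smaller rate $\beta/4$. By (4.3), $e^{-\beta s/8}Qz(s)$ is the restriction to $s>0$ of the image of $e^{-\beta s/8}u(s)1_{\{s>0\}}$ under the Fourier multiplier

$$Q\frac{\Lambda}{\Lambda-\zeta},\qquad\text{where now }\zeta=\beta/8+i\xi. \tag{4.6}$$

In both (4.5) and (4.6), $|\zeta-\lambda|\ge\frac12\max(\lambda,|\zeta|)$ on the relevant range of $\lambda$. Each of the three symbols is therefore bounded by 2. Its derivative in $\lambda$ has modulus $|\zeta|/|\zeta-\lambda|^2$, with integral at most 8, and its jump at $\beta/4$ is at most 2. So Lemma 5 (i) applies with $\omega=(j,\xi)$ and $V=12$.

By Plancherel's theorem, the normalized Fourier transform preserves the norm (2.1). Hence the $P$-part of $z_{\pi,\beta}$ has norm at most $48cq(\|y\|+[u])$. The rates $\beta_j/4$ are also admissible, and

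$$\beta^{1/2}e^{-\beta s/2}\le2(\beta/4)^{1/2}e^{-\beta s/8}\qquad(s>0).$$

Hence the $Q$-part has norm at most $96cq[u]$. This proves Step 1.

*Step 2. We show that $\|w\|\le2\ell^{1/q}[u]$.*

We may assume $w\ne0$. Let $w_j$ be its non-zero components, belonging to the octaves $[\beta_j,2\beta_j)$. Put $\pi_j=\|w_j\|^2/\|w\|^2$ and

$$k(j,s)=\beta_j^{-1/2}e^{\beta_js/2}\Lambda e^{-s\Lambda}\frac{w_j}{\|w_j\|}1_{\{s>0\}} .$$

By (4.3) at $s=0$,

$$\int\langle u_{\pi,\beta},k\rangle=\sum_j\pi_j^{1/2}\|w_j\|=\|w\|.$$

We have $\|k(j,s)\|\le2\beta_j^{1/2}e^{-\beta_js/2}$, and different octaves give orthogonal subspaces. Thus $\int kk^*$ is an orthogonal sum of at most $\ell$ blocks, each of trace at most 4. Since $q\ge2$, it follows that $|k|_q\le2\ell^{1/q}$. Now (2.2) proves Step 2.

Finally take $c_0=\max(1,4c')$. By (4.2), $c'q\delta M^{1/2-1/q}\le\frac12$. Step 1 and (4.4) then give $[z]\le2c'q\|y\|$. Step 2 and (4.4) give $\|w\|\le\eta\|y\|$. ∎

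THEOREM 4.1. *Assume that*

(i) *conditions* (A1)–(A4) *hold;*

(ii) *the number $q\ge2$ and the integer $\ell\ge1$ satisfy* (4.2).

*Then, almost surely,*

$$\limsup_{n\to\infty}J(C^{(n)})\le(1-\eta^2)^{-\lceil\nu/\ell\rceil}J_* .$$

PROOF. By Lemma 4, the upper limit equals $\|r(0)\|^2$ for a bounded solution of (4.1). Divide the occupied octaves, in increasing order, into $\lceil\nu/\ell\rceil$ consecutive groups of at most $\ell$ octaves. Let $y_k$ be the component of $r(0)$ belonging to the kernel and the first $k$ groups, so that $y_0=r_*$.

Apply Lemma 6 with $b$ equal to the upper end of the $k$-th group. It gives $\|y_k-y_{k-1}\|\le\eta\|y_k\|$. By orthogonality, $(1-\eta^2)\|y_k\|^2\le\|y_{k-1}\|^2$. Iteration proves the theorem. ∎

THEOREM 4.2. *There are absolute positive constants $c_2,c_3,\delta_0$ such that, under* (A1)–(A4) *with $\delta\le\delta_0$, almost surely*

$$\limsup_{n\to\infty}J(C^{(n)})\le\tfrac43\exp\Big(c_2\,\nu\,\delta^2e^{-c_3/(\delta\sqrt M)}\Big)J_* .$$

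PROOF. Put $\kappa=\delta\sqrt M$, $c_3=1/(4ec_0)$ and $\delta_0=1/(4c_0)$.

If $\kappa\le c_3$, take $q=2c_3/\kappa$ and $\ell=\lfloor Me^q\rfloor$. Then $\eta\le c_0q\kappa e=\frac12$. Since $M=4c_3^2/(q\delta)^2$ and $e^{q/2}\ge q^2/8$,

$$\ell\ge\tfrac12Me^q\ge\tfrac14c_3^2\,\delta^{-2}e^{c_3/\kappa}.$$

If $\kappa>c_3$, take $q=2$ and $\ell=\lfloor(4c_0\delta)^{-2}\rfloor\ge1$. Then $\eta=2c_0\delta\sqrt\ell\le\frac12$, and $\ell\ge(32ec_0^2)^{-1}\delta^{-2}e^{c_3/\kappa}$.

In both cases Theorem 4.1 gives the factor $(4/3)^{1+\nu/\ell}$, which is bounded as asserted. ∎

Together with (3.3), this proves the upper half of (1.2).

EXAMPLE 4.1. Let the inputs be emitted by a hidden Markov chain with two states, not necessarily homogeneous, with emission laws $\mu_1,\mu_2$. Then (A2) holds, with $\sigma^{(n)}$ the conditional law of the next state. Assume the other conditions, with $\delta\le\delta_0$. For a suitable absolute constant $c''>0$, the upper limit of the error is at most $2J_*$ whenever

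$$\min(N,\ 1+\log_2\rho)\le c''\delta^{-2}e^{c''/\delta}.$$

No mixing condition is needed.

REMARK. For $g=r-r_*$, equation (4.1) gives

$$\frac d{dt}\langle g,\Lambda^{-1}g\rangle\le\delta^2\|r\|^2-\|g\|^2=J_*-(1-\delta^2)\|r\|^2 .$$

So the long-time averages of $\|r\|^2$ are at most $J_*/(1-\delta^2)$, for every $N$ and $M$. The large errors constructed next recur for ever, but they cannot be seen in such averages.

## § 5. The construction of inputs with a large error.

THEOREM 5.1. *Let $0<\delta<1$, let $M\ge2$ and $d\ge1$ be integers, and let the gains satisfy* (A4). *Put*

$$\alpha=\arcsin M^{-1/2},\qquad\theta=\tanh\frac{\pi\alpha}{2\log(1+\delta)} .$$

*For every $R<\theta^{-2d}$ there is a model satisfying* (A1)–(A3), *with $N=Md$, independent Gaussian inputs and $y^n=f(x^n)$, such that almost surely*

$$\limsup_{n\to\infty}J(C^{(n)})\ge RJ_* .$$

*If $\delta<1/3$, the Gaussian laws may be replaced by laws which satisfy $|d\mu_m/d\mu-1|\le3\delta$ in addition to* (3.2).

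PROOF. *Step 1. The second moments.* Let $\mathbf b_0,\dots,\mathbf b_d$ be the standard basis of $\mathbb R^{d+1}$. Define a lower triangular matrix $S$ by

$$S\mathbf b_0=\theta\mathbf b_0+\sqrt{1-\theta^2}\,\mathbf b_1,\qquad S\mathbf b_j=\mathbf b_{j+1}\ \ (1\le j<d),\qquad S\mathbf b_d=0 .$$

Its non-zero columns are orthonormal, so $\|S\|\le1$. Its diagonal is $(\theta,0,\dots,0)$. The vector $h=\mathbf b_0+\sqrt{1-\theta^2}\sum_{j=1}^d\theta^{-j}\mathbf b_j$ satisfies

$$Sh=\theta h,\qquad\|h\|^2=\theta^{-2d}. \tag{5.1}$$

On the unit disc put $\chi(\zeta)=\frac2\pi\log(1+\delta)\operatorname{artanh}\zeta$. Then $\chi(0)=0$, $\chi(\theta)=\alpha$ and $|\operatorname{Im}\chi|\le\frac12\log(1+\delta)$. The real matrix $\chi(S)$ is a variant of the triangular half of Hilbert's matrix, the classical extremal example for Lemma 2.

Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$, and let $v=M^{-1/2}\sum\mathbf e_m$. Write $\mathbf e_m=v\sin\alpha+w_m\cos\alpha$, where $w_m$ is a unit vector orthogonal to $v$. The skew matrix $K_m=vw_m'-w_mv'$ satisfies

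$$e^{\alpha K_m}v=v\cos\alpha-w_m\sin\alpha\ \perp\ \mathbf e_m. \tag{5.2}$$

On $E=\mathbb R^M\otimes\mathbb R^{d+1}$ define

$$L_m=\exp(K_m\otimes\chi(S)),\qquad W_m=L_m'L_m .$$

The non-zero eigenvalues of $K_m$ are $\pm i$, so $L_m$ is unitarily equivalent to $e^{i\chi(S)}\oplus e^{-i\chi(S)}\oplus I$. By Lemma 3,

$$\|L_m^{\pm1}\|^2\le1+\delta,\qquad\text{and hence}\qquad\|W_m-I\|\le\delta. \tag{5.3}$$

We give the coordinate along $\mathbf e_m\otimes\mathbf b_j$, for $j\ge1$, the number $i=(j-1)M+m$, and we write $m(i)=m$. The block $j=0$ is placed before all these coordinates. Each $L_m$ is block lower triangular in $j$, with identity diagonal blocks for $j\ge1$. Thus $(L_mr)_i$ equals $r_i$ plus a linear function of earlier coordinates.

By (5.1), the vector $r^\circ=v\otimes h$ satisfies $L_mr^\circ=(e^{\alpha K_m}v)\otimes h$. Hence (5.2) gives

$$(L_{m(i)}r^\circ)_i=0,\qquad i=1,\dots,N. \tag{5.4}$$

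*Step 2. The model.* Take $E$ as the input space, and let $\mu$ and $\mu_m$ be the centred Gaussian laws with covariances $I$ and $W_m$. For a large number $\Gamma$ put

$$f(x)=\langle v\otimes\mathbf b_0,x\rangle,\qquad\varphi_i(x)=\Gamma^{i/2}x_i .$$

Then (A1) holds by (5.3), and $J_*=1$. We identify linear functions with vectors of $E$. A residual is then a vector whose block $j=0$ is $v$, and under the law $\mu_m$ equation (4.1) reads

$$\dot r_l=-\Gamma^l(W_mr)_l,\qquad l=1,\dots,N. \tag{5.5}$$

Consider the periodic schedule with stages $i=1,\dots,N$, where stage $i$ lasts for the time $\Gamma^{1/2-i}$ and uses the law $\mu_{m(i)}$. Let $T$ be its period. Draw $x^{n+1}$, independently of the past, from the law in force at time $t_n$.

Apply Lemma 4 with $T_k=kT$. Since $\gamma_n\to0$, the limit $\sigma$ is the periodic schedule. Thus $\limsup J(C^{(n)})\ge\|r(0)\|^2$, where $r$ is a bounded solution of the periodic system on $\mathbb R$. For the difference $g$ of two such solutions, $\langle g,\Lambda^{-1}g\rangle$ decays at a fixed exponential rate. So the bounded solution is unique, and therefore $r(T)=r(0)$.

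*Step 3. The periodic solution.* Put $a=\|r(0)\|$. The implied constants below do not depend on $\Gamma$.

During stage $i$, write $L=L_{m(i)}$, $W=L'L$ and $\Delta=\sum_{l\ge i}(Lr)_l^2$. The vector $((Wr)_l)_{l\ge i}$ is obtained from $((Lr)_l)_{l\ge i}$ by applying the transpose of the lower right corner of $L$. The inverse of this corner is the same corner of $L^{-1}$. So (5.3) and (5.5) give

$$\frac d{dt}\|Lr\|^2=-2\sum_l\Gamma^l(Wr)_l^2\le-\Gamma^i\Delta. \tag{5.6}$$

In particular, $\|r\|$ grows by at most the factor $1+\delta$ in each stage. Hence $\|r(t)\|=O(a)$ and $\dot r_l=O(\Gamma^la)$ throughout the period.

The quantity $\|Lr\|^2-\Delta$ depends only on the coordinates before $i$, so its derivative is $O(\Gamma^{i-1}a^2)$. By (5.6),

$$\dot\Delta\le-\Gamma^i\Delta+O(\Gamma^{i-1}a^2).$$

At the end of stage $i$ we therefore have $\Delta=O(a^2(e^{-\sqrt\Gamma}+\Gamma^{-1}))$, and so $(Lr)_i=O(a\Gamma^{-1/2})$.

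The remaining stages last for the time $O(\Gamma^{-1/2-i})$. During them the coordinates $r_1,\dots,r_i$ change by $O(a\Gamma^{-1/2})$. Consequently

$$(L_{m(i)}r(T))_i=O(a\Gamma^{-1/2}),\qquad i=1,\dots,N .$$

Subtracting (5.4), we obtain a triangular system for $r(T)-r^\circ$ whose matrix has unit diagonal and does not depend on $\Gamma$. Thus $\|r(T)-r^\circ\|=O(a\Gamma^{-1/2})$. Since $a=\|r(T)\|$, it follows that $a^2\to\|r^\circ\|^2=\theta^{-2d}$ as $\Gamma\to\infty$. This proves the first assertion.

*Step 4. Bounded densities.* The limit equation depends only on second moments, so it suffices to realize the same moments by other laws.

Let $k_m\in\mathbb C^M$ be a unit eigenvector of $K_m$ for the eigenvalue $i$. Let $u_0,\dots,u_d$ be orthonormal eigenvectors of $(e^{i\chi(S)})^*e^{i\chi(S)}$, with eigenvalues $1+g_j$. Then $|g_j|\le\delta$. The part of $W_m$ belonging to the eigenvalue $-i$ is the complex conjugate of the part belonging to $i$. Hence, for real $r\in E$,

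$$\langle W_mr,r\rangle=\|r\|^2+2\sum_jg_j|\langle r,k_m\otimes u_j\rangle|^2. \tag{5.7}$$

Now let the input be a pair $(j,\zeta)$. Under $\mu$, let $j$ be uniform on $\{0,\dots,d\}$, and let $\zeta$ be an independent standard complex Gaussian vector in $\mathbb C^M$. Represent $r\in E$ by the function $\sqrt{2(d+1)}\operatorname{Re}\langle r,\zeta\otimes u_j\rangle$, whose $\mu$-mean square is $\|r\|^2$. Put

$$\frac{d\mu_m}{d\mu}=1+\frac{2g_j}{\log2}\operatorname{sgn}\big(|\langle\zeta,k_m\rangle|^2-\log2\big).$$

The variable $X=|\langle\zeta,k_m\rangle|^2$ is standard exponential. So $E[\operatorname{sgn}(X-\log2)]=0$ and $E[X\operatorname{sgn}(X-\log2)]=\log2$. The first identity shows that $\mu_m$ has total mass one. By circular symmetry and the independence of orthogonal components of $\zeta$, the two identities show that the $\mu_m$-mean square of our function is (5.7). Finally, $2/\log2<3$. ∎

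THEOREM 5.2. *For $0<\delta<1$, $M\ge2$ and $N\ge1$, the lower bound in* (1.2) *holds with $c_1=2e^{-\pi^2}$.*

PROOF. We use only $M'=\min(M,\lceil\delta^{-2}\rceil)\ge2$ laws, and put $d=\lfloor N/M'\rfloor\ge N\delta^2/2-1$. Write the corresponding $\theta$ as $\tanh s$. From $\alpha\le\pi/(2\sqrt{M'})$ and $\log(1+\delta)\ge\delta/2$ we obtain

$$2s\le\frac{\pi^2}{\delta\sqrt{M'}}\le\pi^2\Big(1+\frac1{\delta\sqrt M}\Big).$$

Also $\log\coth s\ge2e^{-2s}$. Theorem 5.1, or the trivial bound $R\ge1$ if $d=0$, now gives

$$\log R(N,M,\delta)\ge4d\,e^{-2s}\ge c_1N\delta^2e^{-\pi^2/(\delta\sqrt M)}-4e^{-\pi^2}.$$

Since $4e^{-\pi^2}<\log2$, the theorem follows. ∎

EXAMPLE 5.1. For two laws and even $N$, Theorem 5.1 gives

$$R(N,2,\delta)\ge\Big(\coth\frac{\pi^2}{8\log(1+\delta)}\Big)^N .$$

The Gaussian model satisfies every hypothesis of Theorem 4.1 of [16] except (1.1). Its conditional optimum takes only two values, each with error at most $J_*/(1-\delta^2)$. Yet for any fixed $\delta>0$, if $N$ and $\Gamma$ are large enough, the error of the learned function exceeds any prescribed multiple of $J_*$ infinitely often.

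REMARK. We have not determined the best constant multiplying $1/(\delta\sqrt M)$ in (1.2). Also, the construction lets $\Gamma$ tend to infinity. It therefore matches the form of Theorem 4.2 in terms of $N$ and $\nu$, but we do not claim that the bound in terms of $\log\rho$ is best possible.
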